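\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\br}[1]{\langle #1\rangle}
\renewcommand{\thesection}{\Roman{section}}

\begin{document}
\title{The Optimal Trade-off between Mismatch and Misallocation in
Demand-side Frequency Control without Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ flexible loads that must follow time-varying generation at least
total disutility. The loads exchange no messages, and each sees only its own
noisy, biased reading of the power mismatch. We determine, up to absolute
constants, which pairs of root-mean-square mismatch $\varphi$ and misallocated
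power $\delta\ge\varphi$ can be sustained. With ramp rate $v$, noise variance
$\sigma^2$ and bias bound $\beta$, the conditions are
\[
\varphi\gtrsim v+\beta+(v\sigma^2/n)^{1/3}
\qquad\text{and}\qquad \varphi^2\delta\gtrsim v\sigma^2 .
\]
The first also binds a central dispatcher. The second is the price of not
communicating, and it binds every controller on every instance with unique
optimal allocations. We attain the whole region, with no logarithmic loss, for
arbitrary convex disutilities and hard consumption limits. Our algorithm keeps
the loads in agreement through a small phase-modulated dither. In contrast,
identical linear controllers are limited by $\varphi^2\delta^2\gtrsim v\sigma^2$,
in units of the total flexibility, and so need a mean-square mismatch larger by
a factor of order $1/\delta$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Grid frequency can be measured at any outlet, and it reveals the mismatch
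between consumption and generation. Flexible loads can therefore help to
balance the grid without a communication network. It is less clear that they
can also divide the effort efficiently. Efficiency requires the loads to agree
on a price, and their only common signal is the one they are trying to drive to
zero.

Our starting point is the work of Brooks, Hager and Zhu~\cite{bhz}, which builds
on the dual algorithm of Zhao, Topcu and Low~\cite{ztl}. In their decentralized
multi-block ADMM (DM-ADMM), each load integrates its estimate of the mismatch
into a private dual variable. They prove convergence for exact estimates,
constant generation and strongly convex, possibly nonsmooth disutilities. They
leave three questions open: noise, time-varying generation, and disutilities
that are merely convex. Noise is a real obstacle, because it makes the private
dual variables drift apart and nothing brings them back.

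The same weakness is known for decentralized integral control with biased
sensors~\cite{dg}. One remedy is communication~\cite{ztl,bb,dg}, whose
performance under noise is studied in~\cite{ts}. Another is the leaky
integrator, for which Weitenberg \emph{et al.}~\cite{weit} quantify a trade-off
between performance and robustness. A third is to signal through the power
system itself, as Angjelichinoski \emph{et al.}~\cite{angj} do with training
sequences in DC microgrids whose parameters stay fixed during training. Each of
these works analyzes a particular design. To our knowledge, the best
performance available without a communication network has not been determined.

Here we determine it in the measurement model of~\cite{bhz,ztl} with Gaussian
errors, treating the three open questions together. The lower bound has a short
explanation. The optimal allocation can move by $\delta$ in $\delta/v$ steps. A
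load that is to follow it needs about one bit in that time. A bit costs energy
of order $\sigma^2$, and the mismatch carries only $\varphi^2\delta/v$. Hence
$\varphi^2\delta\gtrsim v\sigma^2$.

Most of our effort goes into attaining this bound. Announcing a price to
accuracy $\delta$ would cost energy of order $\sigma^2\log(1/\delta)$, which is
already too much. On a budget of order $\sigma^2$, any given load misreads a
signal with constant probability, and the loads that misread are also the
transmitters. We give a leaderless update that tolerates this. It recovers from
arbitrary disagreement, and its steady-state constants depend neither on the
number of loads nor on their disutilities.

Several ingredients are borrowed. Signaling through the plant, and the
advantage it gives to nonlinear control, go back to Witsenhausen~\cite{wits};
see~\cite{ps} for constant-factor optimality in a two-controller scalar problem
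and~\cite{cg} for recent work. Using superposition to compute averages is the
theme of~\cite{ng}, and phase modulation is used for distributed estimation
in~\cite{tn}. Our coupling combines Kuramoto's interaction~\cite{kura} with
random Fourier features~\cite{rr}. The lower bounds use the block-by-block
testing method of nonstationary stochastic optimization~\cite{bgz}.

Section~\ref{sec:prob} sets up the model, and Section~\ref{sec:alg} describes
the algorithm. Section~\ref{sec:opt} proves that it is optimal.
Section~\ref{sec:comp} compares it with existing schemes, and
Section~\ref{sec:conc} discusses what remains open. Supporting proofs are in
the Appendix.

\section{Problem Formulation}\label{sec:prob}
We measure power in units of the total flexibility of the loads. Load $i$ has
flexibility $w_i>0$, with $\sum_iw_i=1$, and uses a fraction $x_i$ of it at
disutility $f_i(x_i)$. When the loads must absorb the power $c$, the problem
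of~\cite{bhz} is
\begin{equation}\label{eq:prob}
\text{minimize}\ \ \sum_{i=1}^nf_i(x_i)\qquad
\text{subject to}\ \ x\in[0,1]^n,\quad\sum_{i=1}^nw_ix_i=c .
\end{equation}
Let $\mathcal X(c)$ be its set of solutions. At time $k=0,1,\dots$ the
requirement is $c^k$. The \emph{mismatch} and the \emph{misallocation} are
\[
r^k=\sum_iw_ix_i^k-c^k,\qquad
m^k=\min_{x\in\mathcal X(c^k)}\sum_iw_i|x_i^k-x_i| .
\]
Note that $m^k\ge|r^k|$. If each $f_i$ is $Lw_i$-Lipschitz, the total
disutility is within $Lm^k$ of the optimal value. After acting, load $i$ reads
\[
\hat r_i^k=r^k+\beta_i+e_i^k ,
\]
where $\beta_i$ is an unknown bias and $e_i^k$ is noise.

Fix $v\in(0,\frac14]$ and $\beta\in[0,\frac14]$. A \emph{scenario} is a
deterministic choice of requirements and biases, unknown to the loads, with
\[
c^k\in[\tfrac14,\tfrac34],\qquad|c^{k+1}-c^k|\le v,\qquad|\beta_i|\le\beta .
\]
The first condition leaves a reserve in both directions. A \emph{decentralized
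controller} chooses $x_i^k\in[0,1]$ as a function of
$\hat r_i^0,\dots,\hat r_i^{k-1}$ and of a random seed. The seed is a sequence
of random numbers, independent of the noise, which may be shared in advance.
The functions are otherwise arbitrary and may depend on $i$, $k$ and all the
problem data. Our own algorithm uses only $f_i$, $w_i$, $v$ and two design
levels at load $i$.

For a random sequence $Z$, define the worst-case long-run average
\[
\|Z\|_p=\limsup_{T\to\infty}\ \sup_{\text{scenarios}}
\Big(\frac1T\sum_{k<T}\E|Z^k|^p\Big)^{1/p}.
\]
It obeys the Minkowski and H\"older inequalities. A controller \emph{achieves}
$(\varphi,\delta)$ if $\|r\|_2\le\varphi$ and $\|m\|_2\le\delta$. Since
$m^k\ge|r^k|$, it suffices to consider $\varphi\le\delta$.

\section{Decentralized Phase-locked Load Control}\label{sec:alg}
Choose design levels $0<\varphi\le\delta\le1/32$ and set
\[
\gamma=v/\varphi,\qquad\lambda=v/\delta,\qquad\alpha=\varphi/\delta .
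\]
Let $\Pi$ be the projection onto $[0,1]$. We also use the smooth version
\[
\psi(\zeta)=\tfrac12+(\tfrac12-\delta)
\Big(\sqrt{\zeta^2+\delta^2}-\sqrt{(\zeta-1)^2+\delta^2}\Big)
\in[\delta,1-\delta].
\]
A \emph{dispatch curve} is a map $X:[0,1]\to[0,1]^n$ with nondecreasing
coordinates such that $X(c)\in\mathcal X(c)$ for all $c$. It satisfies
\begin{equation}\label{eq:iso}
\sum_iw_i|X_i(c)-X_i(c')|=|c-c'| .
\end{equation}
Load $i$ holds an estimate $\hat X_i$ of its own coordinate and a bias
correction $\hat\beta_i$, both supplied by the calibration described below. It
also keeps two states, initialized anywhere in $[0,1]$. The state $y_i$ is its
estimate of $c$ and takes the place of the dual variable. The state $\zeta_i$
is a fast set point.

Time is divided into frames $t=0,1,\dots$. For each frame the seed supplies
fresh independent variables $\omega$, exponential with mean one, and $\theta$,
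uniform on $[0,2\pi]$.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textsc{Decentralized Phase-locked (DPL) Algorithm.} In each frame, load $i$
does the following.
\begin{enumerate}
\item Set $u_i=\psi(\zeta_i)$ and $\theta_i=\theta+\omega y_i/\delta$.
\item In three consecutive steps, let $x_i$ equal
\[
u_i,\qquad(1-\alpha)u_i+\alpha\hat X_i(y_i),\qquad u_i+\varphi\sin\theta_i .
\]
Subtract $\hat\beta_i$ from the three readings to obtain
$\hat r_i^{(0)},\hat r_i^{(1)},\hat r_i^{(2)}$.
\item Update
\begin{align}
y_i^+&=\Pi\Big(y_i-\gamma\big(\hat r_i^{(1)}-(1-\alpha)\hat r_i^{(0)}\big)
+2\gamma\big(\hat r_i^{(2)}-\hat r_i^{(0)}\big)\cos\theta_i\Big),\label{eq:y}\\
\zeta_i^+&=(1-\lambda)\zeta_i+\lambda\hat X_i(y_i)-\gamma\hat r_i^{(0)}.
\label{eq:zeta}
\end{align}
\end{enumerate}
\end{minipage}}
\medskip

All three consumptions lie in $[0,1]$. Update~\eqref{eq:zeta} is an integrator
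that leaks toward the load's estimated optimal share. The first difference
in~\eqref{eq:y} measures the mismatch that these shares would produce. The
second pulls the $y_i$ together, because
\begin{equation}\label{eq:g}
\E_{\omega,\theta}[2\sin\theta_j\cos\theta_i]
=g\Big(\frac{y_j-y_i}{\delta}\Big),\qquad
g(z)=\int_0^\infty e^{-\omega}\sin(\omega z)\,d\omega=\frac z{1+z^2}.
\end{equation}
A fixed $\omega$ would lock the $y_i$ only modulo a period. A random $\omega$
gives a force that resolves differences of size $\delta$ and is attractive at
every distance.

\emph{Calibration.} Frames whose index is a perfect square get two extra steps.
Suppose each load holds a number $\chi_i\in[0,1]$. In one extra step every load
sets $x_i=\chi_i$ and in the other $x_i=0$, in an order given by a fresh fair
coin from the seed. The difference of the two readings is an unbiased
measurement of $\sum_jw_j\chi_j$ with variance at most $v^2+2\sigma^2$.

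These measurements are grouped into stages $\ell=1,2,\dots$. Stage $\ell$
treats the following choices of $\chi_i$:
\begin{align*}
\xi_i^\ell(\pi)&=\operatorname*{arg\,min}_{0\le x\le1}
\Big\{\frac{f_i(x)}{w_i}+\frac{x^2}{2\ell}-\pi x\Big\},
\qquad\pi\in\ell^{-2}\mathbb Z\cap[-\ell,\ell],\\
\chi_i^\circ&=\Pi\big(\tfrac12+\tfrac12\cdot
\text{mean of load $i$'s raw readings before the stage}\big).
\end{align*}
Each choice is measured $\ell^6$ times, and each load averages its results and
applies $\Pi$. When the stage ends, load $i$ sets
$\hat X_i(y)=\xi_i^\ell(\pi)$ for a grid price $\pi$ whose estimated total is
nearest to $y$. It sets $\hat\beta_i$ to twice the difference between
$\chi_i^\circ$ and its estimate of $\sum_jw_j\chi_j^\circ$. Until the first
stage ends, $\hat X_i(y)=y$ and $\hat\beta_i=0$.

\section{Optimality of the DPL Algorithm}\label{sec:opt}
The following assumptions are in force from here on.

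\begin{assumption}\label{as:f}
Each $f_i$ is convex and continuous on $[0,1]$.
\end{assumption}
\begin{assumption}\label{as:e}
The $e_i^k$ are independent $N(0,\sigma^2)$ variables, with $\sigma>0$.
\end{assumption}
\begin{assumption}\label{as:w}
$\sum_iw_i^2\le4/n$.
\end{assumption}

Assumption~\ref{as:f} admits kinked disutilities, and also linear ones, which
lead to merit-order dispatch. Assumption~\ref{as:w} says that the flexibility
is not concentrated in a few loads.

The letter $K$ denotes positive absolute constants that may change from line to
line. Let $\F_t$ be the history before frame $t$, and write
$\E_t=\E[\,\cdot\mid\F_t]$. Let $c_t$ and $r_t=\sum_iw_iu_i-c_t$ be the
requirement and the mismatch in the first step of frame $t$. We apply
$\|\cdot\|_p$ to sequences indexed by frames as well, and we often omit the
index $t$. The symbol $o_t$ stands for any uniformly bounded,
$\F_t$-measurable sequence with $\E|o_t|\to0$ uniformly over scenarios. Its
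bound and rate may depend on all the data. In particular $\|o\|_p=0$.

\begin{lemma}\label{lem:cal}
There is a dispatch curve $X$ such that, for every $i$, the estimates used in
frame $t$ satisfy $\sup_y|\hat X_i(y)-X_i(y)|=o_t$ and
$\hat\beta_i=\beta_i-\bar\beta+o_t$, where $\bar\beta=\sum_jw_j\beta_j$.
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

The next three propositions assume that
\begin{equation}\label{eq:design}
v\le\varepsilon\varphi,\qquad\beta\le\varphi,\qquad v\sigma^2\le n\varphi^3,
\qquad v\sigma^2\le\varepsilon\varphi^2\delta ,
\end{equation}
where $\varepsilon\le1/3$ is a small absolute constant, fixed in the proof of
Proposition~\ref{prop:lock}. That proposition is the central step. The force
$g$ fades like $1/z$ at long range, yet it keeps every pair of loads within
order $\delta$ of each other.

\begin{proposition}\label{prop:lock}
For all sufficiently large $t$, uniformly over scenarios,
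$\max_{i,j}\E|y_i-y_j|^{40}\le(K\delta)^{40}$.
\end{proposition}
\begin{proof}See the Appendix.\end{proof}

\begin{proposition}\label{prop:track}
The sequence $G_t=\sum_iw_i|X_i(y_i)-X_i(c_t)|$ satisfies
$\|G\|_{18}\le K\delta$.
\end{proposition}
\begin{proof}See the Appendix.\end{proof}

\begin{proposition}\label{prop:fast}
The sequence $U_t=\sum_iw_i|u_i-X_i(c_t)|$ satisfies $\|U\|_2\le K\delta$, and
$\|(r_t)\|_2\le K\varphi$.
\end{proposition}
\begin{proof}See the Appendix.\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:f}--\ref{as:w} hold, let $0<\varphi\le\delta\le1/24$,
and put
\[
\varphi_0=v+\beta+(v\sigma^2/n)^{1/3}.
\]
There is an absolute constant $K_*$ with the following properties.
\begin{enumerate}
\item[(a)] If $\varphi\ge K_*\varphi_0$ and $\varphi^2\delta\ge K_*v\sigma^2$,
then the DPL algorithm, with suitable design levels, achieves
$(\varphi,\delta)$.
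\item[(b)] If any controller achieves $(\varphi,\delta)$, then
$\varphi\ge\varphi_0/K_*$. This holds even if the loads share all their
readings.
\item[(c)] If any decentralized controller achieves $(\varphi,\delta)$, and
\eqref{eq:prob} has a unique solution for each $c$, then
$\varphi^2\delta\ge v\sigma^2/96$.
\end{enumerate}
\end{theorem}

Some condition like uniqueness is needed in (c): if all $f_i$ vanish, then
$m^k=|r^k|$ and there is nothing to coordinate.

\begin{proof}
(a) Run the algorithm with levels satisfying~\eqref{eq:design}. By
Lemma~\ref{lem:cal} and~\eqref{eq:iso}, in each of the three regular steps of
frame $t$,
\[
|r^k|\le|r_t|+\alpha G_t+\varphi+2v+o_t,\qquad
m^k\le U_t+G_t+\varphi+2v+o_t .
\]
The calibration steps have density zero, and $|r^k|\le m^k\le1$ always. By
Propositions~\ref{prop:track} and~\ref{prop:fast}, the algorithm achieves
$(K_0\varphi,K_0\delta)$ for an absolute $K_0\ge2$. For a pair as in (a), the
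levels $(\varphi/K_0,\delta/K_0)$ satisfy~\eqref{eq:design} once $K_*$ is large
enough.

\smallskip
For the lower bounds we use a \emph{random ramp of height} $a\le1/4$. Let all
biases be zero, put $\tau=\lceil a/v\rceil$, and cut time into blocks of
$3\tau$ steps. Give each block $B$ an independent fair sign $S_B$. At step
$j=0,\dots,3\tau-1$ of the block, let
\[
c=\tfrac12+S_B\,a\min\{j/\tau,\ 1,\ 3-j/\tau\}.
\]
Every outcome is a scenario. We call the steps $\tau\le j<2\tau$ the plateau.

\smallskip
(b) Take $a=v$, so that $\tau=1$. The decisions at $j=1$ are independent of
$S_B$, so $\E(r^k)^2\ge v^2$ there. Hence
\begin{equation}\label{eq:v}
v\le\sqrt3\,\varphi .
\end{equation}
Next, the two scenarios with $c^k\equiv\frac12\pm\beta$ and
$\beta_i\equiv\pm\beta$ produce identical readings, while their mismatches
differ by $2\beta$. Hence $\beta\le\varphi$.

Now take $a=6\varphi$, so that $\tau\le8\varphi/v$ by~\eqref{eq:v}. Fix a block
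$B$. All decisions are functions of the seed and of the past values of
$e_i^k-c^k$. Let $P$ be the joint law of $S_B$, the seed and these values up to
the end of $B$. Let $P_0$ be the same law with $c^k$ replaced by $\frac12$
inside $B$. Then $\mathrm{KL}(P\|P_0)\le3\tau na^2/(2\sigma^2)$. Recall
Pinsker's inequality, which bounds the total variation distance by
$\sqrt{\mathrm{KL}/2}$. On the plateau, consider
\[
\min\Big\{\Big|\sum_iw_ix_i^k-\tfrac12-aS_B\Big|,\ 2a\Big\}\in[0,2a].
\]
Under $P_0$ the decisions are independent of $S_B$, so this variable has mean
at least $a$. Therefore $\E|r^k|\ge a(1-a\sqrt{3\tau n}/\sigma)$. Plateaus fill
a third of the time, so $3\varphi\ge6\varphi(1-a\sqrt{3\tau n}/\sigma)$. This
gives $12\tau na^2\ge\sigma^2$, and thus $\varphi^3\ge v\sigma^2/(3456\,n)$.

\smallskip
(c) Take $a=6\delta$, so that $\tau\le8\delta/v$ by~\eqref{eq:v}. Fix a block
$B$ and a load $i$, and put $\mathcal E_B=\sum_{k\in B}\E(r^k)^2$. Let $P$ be
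the joint law of $S_B$, the seed and the readings of load $i$ up to the end of
$B$. Obtain $P_0$ by replacing the readings inside $B$ with independent
$N(0,\sigma^2)$ variables.

Under $P$, given $S_B$, the seed and the earlier readings of load $i$, the law
of $\hat r_i^k$ is a mixture of the laws $N(r^k,\sigma^2)$. The chain rule and
convexity of relative entropy give
$\mathrm{KL}(P\|P_0)\le\mathcal E_B/(2\sigma^2)$.

Let $\Delta_i=X_i(\frac12+a)-X_i(\frac12-a)$. Under $P_0$ the decision $x_i^k$
is independent of $S_B$, so
$\min\{|x_i^k-X_i(\frac12+aS_B)|,\Delta_i\}$ has mean at least $\Delta_i/2$. By
Pinsker's inequality, on the plateau,
\[
\E|x_i^k-X_i(c^k)|\ge\tfrac12\Delta_i\big(1-\sqrt{\mathcal E_B}/\sigma\big).
\]
Uniqueness gives $m^k=\sum_iw_i|x_i^k-X_i(c^k)|$, and $\sum_iw_i\Delta_i=2a$.
Hence $\E m^k\ge a(1-\sqrt{\mathcal E_B}/\sigma)$ on the plateau. Averaging
over blocks, and using the concavity of the square root, we find
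\[
3\delta\ge6\delta\big(1-\sqrt{3\tau}\,\varphi/\sigma\big).
\]
Thus $\sigma^2\le12\tau\varphi^2\le96\,\varphi^2\delta/v$.
\end{proof}

\section{Comparison with Other Algorithms}\label{sec:comp}
The comparisons in this section are analytical; we report no simulations.

\subsection{Comparison with central dispatch}
A dispatcher with all the readings can assign $x^k=X(y^k)$ and update
$y^{k+1}=\Pi(y^k-\frac\gamma n\sum_i\hat r_i^k)$, with $\gamma=v/\varphi_0$.
Then $m^k=|r^k|=|y^k-c^k|$, and convexity of the square gives
\[
\E(r^{k+1})^2\le(1-\gamma)\E(r^k)^2+\gamma(\beta+\varphi_0)^2+\gamma^2\sigma^2/n
\le(1-\gamma)\E(r^k)^2+5\gamma\varphi_0^2 .
\]
So both errors are of order $\varphi_0$, and Theorem~\ref{thm:main}(b) is
sharp for central dispatch. Suppose that the noise term dominates $\varphi_0$
and that $n\varphi_0$ is small. By Theorem~\ref{thm:main}, loads that do not
communicate can match the dispatcher's mismatch up to a constant. Their least
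misallocation is then of order $v\sigma^2/\varphi_0^2\asymp n\varphi_0$, which
is $n$ times the dispatcher's. Whatever mismatch they accept, they cannot get
below order $(v\sigma^2)^{1/3}$, the level of a dispatcher with one sensor.

\subsection{Comparison with DM-ADMM}
In our units, DM-ADMM~\cite{bhz} sets $y_i^{k+1}=y_i^k+\rho\hat r_i^k$ and lets
$x_i^{k+1}$ minimize
\[
f_i(x)+y_i^{k+1}w_ix+\tfrac\rho2\big(w_i(x-x_i^k)+\hat r_i^k\big)^2
\quad\text{over }[0,1].
\]
Suppose that the $f_i$ are Lipschitz. If $0<x_i^{k+1}<1$, the optimality
condition gives $|y_i^{k+1}|\le C(1+|e_i^k|)$, with $C$ independent of $k$. For
$i\ne j$, however, $y_i^k-y_j^k$ is Gaussian with variance $2\rho^2\sigma^2k$.
So, with probability tending to one, all loads but at most one are at a
consumption limit. For identical quadratic loads this gives
$\|m\|_2\ge(n-1)/(4n)$, for every $\rho>0$ and every $\sigma>0$. The
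convergence theorem of~\cite{bhz} thus does not extend to independent noise.

\subsection{Comparison with linear controllers}
Take $n\ge2$, $w_i=1/n$, $f_i(x)=x^2$ and $\beta=0$, and allow $x_i^k$ to leave
$[0,1]$. A \emph{common linear law} has the form
\[
x_i^k=x_\circ^k+\sum_{j<k}A_{kj}\hat r_i^j ,
\]
with deterministic coefficients that do not depend on $i$. With equal initial
states and no limits, this class contains droop control, PI control, leaky
integrators, DM-ADMM, and the dual algorithm without communication, under any
schedule of step sizes.

\begin{proposition}\label{prop:lin}
If a common linear law achieves $(\varphi,\delta)$ with $\varphi\le1/24$, then
$\varphi^2\delta^2\ge v\sigma^2/1152$. Conversely, for every
$\varphi\ge2\varphi_0$, a leaky integrator achieves
$(3\varphi,\ 3\varphi+\sigma\sqrt v/\varphi)$.
\end{proposition}
\begin{proof}See the Appendix.\end{proof}

So the leaky integrator of~\cite{weit} is optimal in this class up to
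constants, but the class is not optimal. For fixed $\sigma$ and $v\to0$, the
least misallocation has order $(v\sigma^2)^{1/4}$ for common linear laws and
$(v\sigma^2)^{1/3}$ for the DPL algorithm.

\section{Conclusion}\label{sec:conc}
When loads share nothing but the grid, the mismatch is also their only source
of information, and suppressing it makes their allocation worse. We showed that
this effect is described, up to absolute constants, by
$\varphi^2\delta\asymp v\sigma^2$. Neither smoothness nor strong convexity of
the disutilities plays a role, and constant sensor biases cost no more than
they cost a central dispatcher.

The guarantee concerns the steady state. Calibration is slow, its duration
depends on $n$ and on the disutilities, and the constants in
Theorem~\ref{thm:main}(a) are large. The algorithm also needs a common clock
and seed. Sharp transient bounds and asynchronous operation remain open, as
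does the corresponding trade-off in networks with line limits.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:cal}]
Let $X^\ell(c)$ be the unique solution of~\eqref{eq:prob} after
$\sum_iw_ix_i^2/(2\ell)$ is added to the objective. Put
$S^\ell(\pi)=\sum_iw_i\xi_i^\ell(\pi)$. The vector $\xi^\ell(\pi)$ minimizes
the Lagrangian of this problem, so $\xi^\ell(\pi)=X^\ell(S^\ell(\pi))$.

Each $\xi_i^\ell$ is nondecreasing and $\ell$-Lipschitz. Comparing the
minimizer with $x=1$ and with $x=0$ gives
\[
1-\xi_i^\ell(\pi)\le C_i/\pi,\qquad\xi_i^\ell(-\pi)\le C_i/\pi\qquad(\pi>0),
\]
where $C_i=1+(\max f_i-\min f_i)/w_i$. So $S^\ell$ takes every value in
$(0,1)$, and the coordinates of $X^\ell$ are nondecreasing on $[0,1]$. It
follows that $w_iX_i^\ell$ is $1$-Lipschitz.

Let $X(c)$ be the point of $\mathcal X(c)$ that minimizes $\sum_iw_ix_i^2$.
Every limit point of $X^\ell(c)$ lies in $\mathcal X(c)$ and has no larger
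weighted norm than $X(c)$. Hence $X^\ell\to X$ pointwise, and uniformly by the
Lipschitz bound. Thus $X$ is a dispatch curve.

Stage $\ell$ estimates $2\ell^3+2$ numbers, each with variance at most
$(v^2+2\sigma^2)\ell^{-6}$. By Chebyshev's inequality, all errors of load $i$
are at most $1/\ell$ with probability $1-O(1/\ell)$, uniformly over scenarios.
Values of $S^\ell$ at neighboring grid prices differ by at most $1/\ell$, while
$S^\ell(-\ell)\to0$ and $S^\ell(\ell)\to1$. On this event, therefore, the price
chosen for $y$ satisfies $S^\ell(\pi)-y\to0$ uniformly in $y$. So
$\hat X_i(y)=X_i^\ell(S^\ell(\pi))$ tends to $X_i(y)$ uniformly.

The mean reading of load $i$ is $\bar r+\beta_i$ plus a noise average that
tends to zero in probability. The mean mismatch $\bar r$ is common to all
loads, and $|\bar r+\beta_i|\le1$. Hence
$\chi_i^\circ-(1+\bar r+\beta_i)/2\to0$ and
$\hat\beta_i-(\beta_i-\bar\beta)\to0$ in probability, uniformly over scenarios.
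All the estimates are bounded, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lock}]
Until $\varepsilon$ is fixed, the constants $K$ do not depend on it.

\emph{The update.} Put
\[
z_{ij}=\frac{y_i-y_j}\delta,\qquad g_i=\sum_jw_jg(z_{ji}),\qquad
F_t=\sum_jw_jX_j(y_j)-c_t .
\]
Let $c',c''$ be the requirements in the second and third steps of the frame,
and let $e_i,e_i',e_i''$ be the three noises. By Lemma~\ref{lem:cal},
\begin{align*}
\hat r_i^{(1)}-(1-\alpha)\hat r_i^{(0)}
&=\alpha(F_t+\bar\beta)-(c'-c_t)+e_i'-(1-\alpha)e_i+o_t,\\
\hat r_i^{(2)}-\hat r_i^{(0)}
&=\varphi\sum_jw_j\sin\theta_j-(c''-c_t)+e_i''-e_i .
\end{align*}
Using~\eqref{eq:g} and $\E_t\cos\theta_i=0$, we can write~\eqref{eq:y} as
\begin{equation}\label{eq:dyn}
y_i^+=\Pi\big(y_i-\lambda F_t+a_t+vg_i+M_i+o_t\big),\qquad\E_tM_i=0 .
\end{equation}
Here $a_t=\gamma(c'-c_t)-\lambda\bar\beta$ is common to all loads and
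$|a_t|\le2v$. Also $|M_i|\le Kv+K\gamma(|e_i|+|e_i'|+|e_i''|)$.
By~\eqref{eq:design}, both $v^2$ and $\gamma^2\sigma^2$ are at most
$\varepsilon\lambda\delta^2$. So, for each of the finitely many exponents $p$
that we use,
\begin{equation}\label{eq:M}
(\E_t|M_i|^p)^{1/p}\le K\sqrt{\varepsilon\lambda}\,\delta .
\end{equation}
The common terms cancel in differences, and $\Pi$ is $1$-Lipschitz. Thus
\begin{equation}\label{eq:diff}
|z_{ij}^+|\le\big|z_{ij}+\lambda(g_i-g_j)+(M_i-M_j)/\delta+o_t\big| .
\end{equation}

\emph{A time-dependent Lyapunov function.} The force is too weak at long range
to give a geometric contraction with absolute constants. We use instead a
function that flattens as we move back from the time of interest. Write
$\br z=\sqrt{1+z^2}$. For $q\in\{38,41\}$ and $s\ge0$, let
\[
h_s(z)=\frac{\br z^{q+4}}{(\br z^2+s)^2},\qquad
W_s''=h_s,\qquad W_s(0)=W_s'(0)=0 .
\]
Then $W_s$ is even and convex, $W_0(z)\ge|z|^{q+2}/K$, and
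$h_s(z)\le\br z^{q+4}(1+s)^{-2}$. Both $h_s(z)$ and $h_s(z)/\br z^2$ increase
with $|z|$, and $h_s$ decreases with $s$. Moreover,
\begin{gather}
h_s(z+u)\le(1+|u|)^{q+4}h_s(z),\qquad0\le-\partial_sW_s\le h_s,\label{eq:h1}\\
\frac{W_s'(z)-W_s'(z')}{z-z'}\ge\frac12h_s\Big(\frac{z-z'}4\Big)
\ge\frac1Kh_s(z-z').\label{eq:h2}
\end{gather}
The first bound follows from $\br{z+u}\le(1+|u|)\br z$. The second follows by
integrating $-\partial_sh_s\le2h_s/\br z^2$ twice. For~\eqref{eq:h2}, note that
at least half of the interval between $z$ and $z'$ is at distance
$|z-z'|/4$ or more from zero, and that $h_s(4z)\le4^{q+4}h_s(z)$.

Fix a frame $T$. For $t\le T$ put $s_t=\varepsilon\lambda(T-t)$ and
\[
V_{i,t}=\sum_jw_jW_{s_t}(z_{ij}).
\]
In frame $t<T$, abbreviate $W=W_{s_{t+1}}$, $h=h_{s_{t+1}}$,
$\rho_t=(1+s_{t+1})^{-2}$ and $H_i=\sum_jw_jh(z_{ij})$. Apply Taylor's formula
for $W$ to~\eqref{eq:diff}. By~\eqref{eq:M}, \eqref{eq:h1} and
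$\lambda\le\varepsilon$, the remainder has conditional mean at most
$(K\varepsilon\lambda+o_t)h(z_{ij})$. Also
$W-W_{s_t}\le\varepsilon\lambda h$. Since $|z_{ij}|\le1/\delta$, both
$|W'(z_{ij})|$ and $h(z_{ij})$ are at most $\rho_t$ times a constant depending
on $\delta$. We obtain
\begin{equation}\label{eq:drift}
\E_tV_{i,t+1}-V_{i,t}\le\lambda(I_i-D_i+K\varepsilon H_i)+\rho_to_t ,
\end{equation}
where $o_t$ does not depend on $T$, and
\[
I_i=g_i\sum_jw_jW'(z_{ij}),\qquad D_i=\sum_jw_jW'(z_{ij})g_j .
\]
Since $g$ is odd,
\[
D_i=\frac12\sum_{j,l}w_jw_l\big(W'(z_{ij})-W'(z_{il})\big)g(z_{lj}).
\]
We have $z_{ij}-z_{il}=z_{lj}$. Furthermore $zg(z)\ge0$ for all $z$, and
$zg(z)\ge\frac12$ for $|z|\ge1$. So~\eqref{eq:h2} yields
\begin{equation}\label{eq:D}
D_i\ge0,\qquad D_i\ge\frac1K\Big(\sum_jw_jH_j-h(1)\Big).
\end{equation}

Next, $I_i=-\sum_{j,l}w_jw_lW'(z_{ij})\,g(z_{ij}+z_{jl})$. Suppose
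$|z|\ge2\br u$. Then $g(z+u)$ has the sign of $z$ and modulus at least
$1/(3|z|)$, and $|W'(z)|\ge|z|h(z)/K$ by~\eqref{eq:h2}. If instead
$|z|<2\br u$, then $h(z)+|W'(z)|\le K\rho_t\br u^{q+5}$. In both cases
$W'(z)g(z+u)\ge h(z)/K-K\rho_t\br u^{q+5}$. Hence
\begin{equation}\label{eq:I}
I_i\le-\frac{H_i}K+K\rho_t\sum_{j,l}w_jw_l\br{z_{jl}}^{q+5}.
\end{equation}
Now fix $\varepsilon$ so small that, for both values of $q$, the coefficient
$K\varepsilon$ in~\eqref{eq:drift} is less than the coefficients $1/K$
in~\eqref{eq:D} and~\eqref{eq:I}.

\emph{Summation.} We have
$\lambda\sum_{t<T}\rho_t\le\lambda+1/\varepsilon\le K$, and $\rho_t\to0$ for
fixed $t$ as $T\to\infty$. So every bounded nonnegative sequence $b_t$
satisfies
\begin{equation}\label{eq:sum}
\limsup_{T\to\infty}\lambda\sum_{t<T}\rho_tb_t\le K\limsup_{t\to\infty}b_t .
\end{equation}
Also $V_{i,0}\to0$ as $T\to\infty$. All limits below are uniform over
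scenarios.

First take $q=41$. Since $W'$ is odd, $\sum_iw_iI_i=-\sum_jw_jD_j\le0$.
Averaging~\eqref{eq:drift} over $i$ and using~\eqref{eq:D} gives
\[
\sum_iw_i(\E_tV_{i,t+1}-V_{i,t})\le\rho_t(K\lambda+o_t).
\]
Summing over $t<T$ and applying~\eqref{eq:sum}, we find that
$\E\sum_{j,l}w_jw_l\br{z_{jl}}^{43}\le K$ in all late frames.

Then take $q=38$ and a single load $i$. By~\eqref{eq:drift}, \eqref{eq:I} and
$D_i\ge0$,
\[
\E_tV_{i,t+1}-V_{i,t}\le
\rho_t\Big(K\lambda\sum_{j,l}w_jw_l\br{z_{jl}}^{43}+o_t\Big).
\]
Summing again shows that $\E\sum_lw_l|z_{il}|^{40}\le K$ in all late frames,
for every $i$. Finally,
$|z_{ij}|^{40}\le2^{40}\sum_lw_l(|z_{il}|^{40}+|z_{jl}|^{40})$.
\end{proof}

The next two proofs use a bound for scalar recursions whose gain may
degenerate.

\begin{lemma}\label{lem:scalar}
Let $p\ge4$ be even, let $\mu,\nu\in(0,1]$, and let $L\ge1$. Let $s_t$ be a
bounded adapted sequence with
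\[
|s_{t+1}|\le\big|(1-\mu\kappa_t)s_t+\mu\kappa_tb_t+\sqrt\mu\,Q_t\big| .
\]
Suppose that $\kappa_t\in(0,1]$ and $H_t\ge1$ are $\F_t$-measurable, and that
\[
\frac1{\kappa_t}\le H_t(1+|s_t|),\quad\|H\|_p\le L,\quad\|b\|_p\le L\nu,\quad
\E_tQ_t=0,\quad\E_tQ_t^p\le(L\nu)^p .
\]
The variable $b_t$ need not be $\F_t$-measurable. Then
$\|s\|_{p-2}\le L'\nu$, where $L'$ depends only on $p$ and $L$.
\end{lemma}
\begin{proof}
By convexity,
$s_{t+1}^p\le(1-\mu\kappa_t)(s_t+\sqrt\mu Q_t)^p
+\mu\kappa_t(b_t+\sqrt\mu Q_t)^p$.
Expanding the first power, we get, for some $C=C(p,L)\ge1$,
\[
\E_ts_{t+1}^p-s_t^p\le
\mu\big(-\kappa_ts_t^p+C\nu^2s_t^{p-2}+C\nu^p+C\,\E_tb_t^p\big).
\]
If $|s_t|\ge4CH_t\nu$, then
$\kappa_ts_t^2\ge\min\{s_t^2,|s_t|\}/(2H_t)\ge2C\nu^2$. Hence in all cases
\[
\kappa_ts_t^p\ge2C\nu^2\big(s_t^{p-2}-(4CH_t\nu)^{p-2}\big).
\]
Substitute this, take expectations and average over $t$. The left side
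telescopes, which leaves
$\|s\|_{p-2}^{p-2}\le\big(2(4CL)^{p-2}+1+L^p\big)\nu^{p-2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:track}]
By~\eqref{eq:iso}, each $X_j$ is Lipschitz and $\sum_jw_jX_j'=1$ almost
everywhere. A single $X_j$ may be very steep, so we use only this identity. Put
$s_t=y_1-c_t$ and
\[
N_t=\sum_j\int_0^1w_jX_j'(u)\,\mathbf 1\{|u-c_t|\le5|y_j-y_1|\}\,du .
\]
Let $u$ lie between $y_1$ and $y_j$. Either $|u-y_1|\le|s_t|/4$, or else
$|s_t|<4|y_j-y_1|$ and so $|u-c_t|\le5|y_j-y_1|$. Therefore
\begin{equation}\label{eq:N}
\sum_jw_j|X_j(y_j)-X_j(y_1)|\le\tfrac12|s_t|+N_t .
\end{equation}
For large $t$, Minkowski's inequality, Markov's inequality and
Proposition~\ref{prop:lock} give
\[
(\E N_t^{20})^{1/20}\le
\int_0^1\sum_jw_jX_j'(u)\min\Big\{1,\frac{K\delta^2}{(u-c_t)^2}\Big\}\,du
\le K\delta .
\]

Since $\sum_jw_jX_j(y_1)=y_1$, inequality~\eqref{eq:N} shows that
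$|F_t-s_t|\le\frac12|s_t|+N_t$. So there is an $\F_t$-measurable
$\kappa_t\in[\frac14,\frac34]$ with $|F_t-2\kappa_ts_t|\le N_t$. A frame has at
most five steps, so $|c_{t+1}-c_t|\le5v=5\lambda\delta$. Because
$\Pi(c_{t+1})=c_{t+1}$, equation~\eqref{eq:dyn} gives
\[
|s_{t+1}|\le|(1-2\lambda\kappa_t)s_t+2\lambda\kappa_tb_t+M_1|,\qquad
|b_t|\le K(N_t+\delta)+o_t .
\]
By~\eqref{eq:M}, Lemma~\ref{lem:scalar} applies with $p=20$, $\mu=2\lambda$,
$\nu=\delta$ and $H_t=4$. It yields $\|s\|_{18}\le K\delta$. Finally,
$G_t\le\frac32|s_t|+N_t$ by~\eqref{eq:iso} and~\eqref{eq:N}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fast}]
We use the following properties of $\psi$:
\begin{equation}\label{eq:psi}
|\psi-\Pi|\le2\delta,\qquad|\psi''|\le\frac1\delta,\qquad
\frac1K\Big(1+\frac{\operatorname{dist}(\zeta,[0,1])}\delta\Big)^{-3}
\le\psi'(\zeta)\le1 .
\end{equation}
The first follows from $\Pi(\zeta)=\frac12(1+|\zeta|-|\zeta-1|)$, and the other
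upper bounds follow by differentiation. For the lower bound, write
$\psi'(\zeta)=(\frac12-\delta)\int_0^1\delta^2((\zeta-u)^2+\delta^2)^{-3/2}du$
and keep only a subinterval of length $\delta$ nearest to $\zeta$.

\emph{The set points.} With $e_i$ the noise in the first step,
\eqref{eq:zeta} reads
\[
\zeta_i^+=(1-\lambda)\zeta_i+\lambda X_i(y_i)-\gamma(r_t+\bar\beta+e_i)+o_t .
\]
Define the bounded sequence $z_t$ by $z_0=0$ and
$z_{t+1}=(1-\lambda)z_t-\gamma r_t$. Write $\zeta_i=X_i(c_t)+z_t+\eta_i$ and
$R_t=\sum_iw_i|\eta_i|$. Then
\[
\eta_i^+=(1-\lambda)\eta_i+\lambda\big(X_i(y_i)-X_i(c_t)\big)
+X_i(c_t)-X_i(c_{t+1})-\gamma\bar\beta-\gamma e_i+o_t .
\]
This recursion is linear. Its response to $-\gamma e_i$ is Gaussian with
variance at most $\gamma^2\sigma^2/\lambda\le\delta^2$. By~\eqref{eq:iso} and
$\gamma\beta\le v$, the other inputs have weighted absolute sum at most
$\lambda(G_t+6\delta)+o_t$. Averaging with the weights $\lambda(1-\lambda)^j$
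does not increase $\|\cdot\|_{18}$. So Proposition~\ref{prop:track} gives
$\|R\|_{18}\le K\delta$. By~\eqref{eq:psi},
\begin{equation}\label{eq:U}
|r_t|\le U_t\le|z_t|+R_t+2\delta .
\end{equation}

To bound $z_t$, we use the fact that for $x\in[0,1]$, $z\ge0$ and real $\eta$,
\[
\Pi(x+z+\eta)\ge x+\frac{(1-x)z-|\eta|}{\max\{1,z\}} .
\]
For $z\le1$ this follows from $\Pi(x+z)\ge x+(1-x)z$. For $z\ge1$ it follows
from $\Pi(z-|\eta|)\ge1-|\eta|/z$. Sum it over the loads with weights $w_i$,
and use $1-c_t\ge\frac14$. For $z_t\ge0$ we get
\[
r_t\ge\frac{z_t/4-R_t}{\max\{1,z_t\}}-2\delta .
\]
The case $z_t\le0$ is symmetric, because $c_t\ge\frac14$. Recall that
$\delta\le1/32$. Together with~\eqref{eq:U}, this shows that
\[
\tfrac18\min\{1,|z_t|\}\le r_t\operatorname{sgn}z_t\le2|z_t|
\qquad\text{whenever }|z_t|\ge32(R_t+\delta).
\]
In that case put $\kappa_t=(r_t+\alpha z_t)/(3z_t)$ and $b_t=0$. Otherwise put
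$\kappa_t=1$ and $b_t=z_t-(r_t+\alpha z_t)/3$. In both cases
\[
z_{t+1}=(1-3\gamma\kappa_t)z_t+3\gamma\kappa_tb_t,\qquad
1\le1/\kappa_t\le24(1+|z_t|),\qquad|b_t|\le K(R_t+\delta).
\]
Lemma~\ref{lem:scalar}, with $p=18$, $\mu=3\gamma$, $\nu=\delta$ and $Q_t=0$,
gives $\|z\|_{16}\le K\delta$. Hence
\[
Z_t=\frac{\delta+|z_t|+R_t+G_t}\delta\ge1
\qquad\text{satisfies}\qquad\|Z\|_{16}\le K .
\]
Since $U_t\le2\delta Z_t$, the first claim follows.

\emph{The mismatch.} It remains to show that the individual errors, of order
$\delta$, cancel down to order $\varphi$ in spite of saturation. Put
$\zeta_i'=\zeta_i-\gamma r_t$ and redefine
\[
\kappa_t=\int_0^1\sum_iw_i\psi'(\zeta_i-u\gamma r_t)\,du\in(0,1].
\]
Then $\sum_iw_i\psi(\zeta_i')-c_t=(1-\gamma\kappa_t)r_t$. The weighted mean
distance of the points $\zeta_i-u\gamma r_t$ from $[0,1]$ is at most
$|z_t|+R_t+|r_t|\le3\delta Z_t$. By~\eqref{eq:psi} and Jensen's inequality,
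$1/\kappa_t\le KZ_t^3$. Now
\[
\zeta_i^+=\zeta_i'-\gamma e_i+\lambda(X_i(y_i)-\zeta_i)-\gamma\bar\beta+o_t,
\qquad\sum_iw_i|X_i(y_i)-\zeta_i|\le\delta Z_t .
\]
Expand $\psi$ to second order in $\gamma e_i$, and use $\psi'\le1$ for the
remaining terms. This gives
\[
r_{t+1}=(1-\gamma\kappa_t)r_t+B_t+\sqrt\gamma\,Q_t,\qquad
Q_t=-\sqrt\gamma\sum_iw_i\psi'(\zeta_i')e_i ,
\]
where, because $\lambda\delta=v$ and $\gamma^2\sigma^2/\delta\le v$,
\[
|B_t|\le v\Big(Z_t+6+\sum_iw_ie_i^2/\sigma^2\Big)+o_t .
\]
Given $\F_t$, the variable $Q_t$ is centered Gaussian. By
Assumption~\ref{as:w} and~\eqref{eq:design}, its variance is at most
$4\gamma\sigma^2/n\le4\varphi^2$. Put $b_t=B_t/(\gamma\kappa_t)$. H\"older's
inequality gives
\[
\|b\|_4\le K\gamma^{-1}\|Z\|_{16}^3\|B\|_{16}\le K\varphi .
\]
Lemma~\ref{lem:scalar}, with $p=4$, $\mu=\gamma$, $\nu=\varphi$ and
$H_t=KZ_t^3$, now yields $\|(r_t)\|_2\le K\varphi$.
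\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
Use the random ramp of height $1/4$ from the proof of Theorem~\ref{thm:main},
so that $\tau\le1/(2v)$. Consider $J$ blocks and put $T=3\tau J$. Regard
sequences as vectors in $\mathbb R^T$, with Euclidean norm $|\cdot|$, and $A$
as a $T\times T$ matrix with rows $A_k$.

For $i\ne j$ we have $x_i-x_j=A(e_i-e_j)$, so
$\E|x_i^k-x_j^k|=2\sigma|A_k|/\sqrt\pi\ge\sigma|A_k|$. Here
$m^k=\frac1n\sum_i|x_i^k-c^k|$, so averaging over pairs gives
$\sigma|A_k|\le2\E m^k$. The Frobenius norm of $A$ therefore satisfies
\[
\|A\|_F\le(2/\sigma)(\E|m|^2)^{1/2}.
\]

Write $c=\frac12+L\sum_BS_B\Lambda_B$, where the vectors $\Lambda_B$ are
orthonormal and $L\ge\sqrt\tau/4$. Averaging the control law over $i$ gives
$r+c=x_\circ+A(r+\bar e)$, where $\bar e=\frac1n\sum_ie_i$. Multiply by $S_B$
and take expectations. With $\varrho_B=\E[S_Br]$, this gives
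\[
L\Lambda_B=A\varrho_B-\varrho_B .
\]
Bessel's inequality gives $\sum_B|\varrho_B|^2\le\E|r|^2$ and
$\sum_B|A^{\sf T}\Lambda_B|^2\le\|A\|_F^2$. Take the inner product of the last
display with $\Lambda_B$, sum over $B$, and apply the Cauchy--Schwarz
inequality:
\[
JL\le\big(\|A\|_F+\sqrt J\big)(\E|r|^2)^{1/2}.
\]
Dividing by $T$ and letting $J\to\infty$, we obtain
\[
\frac1{12\sqrt\tau}\le\Big(\frac{2\delta}\sigma+\frac1{\sqrt{3\tau}}\Big)\varphi .
\]
Since $\varphi\le1/24$, it follows that $\varphi\delta\ge\sigma/(48\sqrt\tau)$.
Hence $\varphi^2\delta^2\ge v\sigma^2/1152$.

For the converse, let $x_i^0=0$ and $x_i^{k+1}=(1-v)x_i^k-\gamma\hat r_i^k$, with
$\gamma=v/\varphi\le\frac12$. Then
\[
r^{k+1}=(1-v-\gamma)r^k-vc^k-(c^{k+1}-c^k)-\gamma\bar e^k ,
\]
so $\|r\|_2\le2v/\gamma+\sqrt{\gamma\sigma^2/n}\le3\varphi$. Each deviation
$x_i^k-\frac1n\sum_jx_j^k$ is centered, with variance at most
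$\gamma^2\sigma^2/v=v\sigma^2/\varphi^2$. Therefore
$\|m\|_2\le3\varphi+\sigma\sqrt v/\varphi$.
\end{proof}

\end{document}
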